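# OPTIMAL CONVERGENCE SPEED OF PARALLEL STOCHASTIC APPROXIMATION FOR CONVEX PROBLEMS WITH RANDOM COMPUTATION TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the parallel Robbins–Monro model studied by Zhu and Yin, each of $r$ processors observes its own block of a regression function, with noise, after a random computation time. We determine the best worst-case speed that any method can attain in this model when the regression function is the negative gradient of a smooth convex or strongly convex function. The noise is a martingale difference with bounded variance, and the constants of the problem are known. The computation times may be unbounded and may depend on state and noise, provided that their conditional mean residual life is bounded. The upper and lower bounds agree at every time, up to absolute constants (in the exponent as well, in the strongly convex case). They are not governed by the slowest processor, and they contain no penalty for the number of processors. The lower bounds use quadratic functions, constant computation times and blocks of large dimension.

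## §1. Introduction

Parallel and asynchronous stochastic approximation has been studied since the 1980s; see [1]–[4]. In the model of [1] and [2], the state is divided among $r$ processors. Each processor observes only its own part of the regression function and needs a random time to do so. The attraction of the model is that fast processors need not wait for slow ones.

Zhu and Yin [1] asked how fast such an algorithm converges in real time. They treated one particular recursion, with bounded computation times, under a condition involving the longest computation time of any processor. Their results are asymptotic. This leaves open how fast a parallel method can possibly be, and how that speed depends on the individual processors.

We answer this question for the minimization of a convex function $f$. Suppose that block $i$ has smoothness constant $L_i$, initial distance at most $R_i$ from the solution, and martingale difference noise of variance at most $\sigma_i^2$. Suppose also that the conditional mean of the time which processor $i$ still needs for its current evaluation never exceeds $M_i$. These constants are known. Then the smallest expected error that can be guaranteed at time $n$, in all dimensions, is of exact order

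$$\Psi_n=\Bigg(\frac1n\sum_{s=1}^n\Big(\sum_{i:\,M_i\ge s}L_iR_i^2\Big)^{1/2}\Bigg)^2+\sum_{i=1}^r\min\Big\{L_iR_i^2,\ \sigma_iR_i\sqrt{M_i/n}\Big\}.\tag{1.1}$$

If $f$ is strongly convex, with modulus $\lambda_i$ in block $i$ and $\kappa_i=L_i/\lambda_i\ge2$, the optimal error consists of a term which decays exponentially on the time scale $\Theta$ and a term of order $V/n$. Here

$$\Theta^2=\sum_{s=1}^{\tilde M}s\max_{i:\,M_i\ge s}\kappa_i,\qquad V=\sum_{i=1}^r\frac{M_i\sigma_i^2}{\lambda_i},\qquad \tilde M=\max_iM_i.\tag{1.2}$$

For one processor with constant computation time these results are classical [5]–[8]. Optimal real time complexities for several processors were obtained in [9] and [10], in models where each processor computes a whole gradient of the objective or of one summand. For different summands, the accelerated term in [10] is multiplied by the time of the slowest processor. For block methods, [11] obtains acceleration with randomly chosen blocks and a bound on the largest delay.

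To compare with the available block methods, consider the strongly convex case without noise and with constant computation times. Synchronized acceleration halves the error in time $O(\tilde M\max_i\sqrt{\kappa_i})$. The serial method of [12] does so in expected time $O(\sum_iM_i\sqrt{\kappa_i})$. The number $\Theta$ is at most either expression, and it can be smaller than both by an arbitrarily large factor.

The closest work known to us is [13]. It shows that, for two blocks, each block needs only the number of evaluations dictated by its own condition number, and it names more blocks as a generalization. The related nested method of [14], for $r$ summands, has a constant $6^r$. We find that in parallel real time the coupling of many blocks does have a price. Relative to the hardest single block, it is at most of order $(1+\log\tilde M)^{1/2}$, and this order is attained.

There are three difficulties. First, the change of the gradient must be controlled on the time scales of all processors at once. We do this by averaging the state on every dyadic scale. For a single scale this is the approach to acceleration of [15] and [16], and the replacement of delayed observations by predictions follows [17].

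Second, among many processors some are always far behind. With independent geometric times of a common mean $M\ge2$, waiting for all of them takes time of order $M\log r$. We avoid this loss by serving the newest request first, a rule familiar from status updating in queues [18].

Third, the lower bound must make the difficulties of the different scales reinforce one another. For this we replace the first difference in the classical worst quadratic [6] by a family of Haar filters.

Section 2 gives the model, the conditions and the algorithm. Section 3 proves the upper bounds. Section 4 shows that no method can improve their order.

## §2. The Algorithm

Let $x=(x^1,\cdots,x^r)$, where each $x^i$ belongs to a Euclidean space. The regression function is $b=-\nabla f$, and $\nabla_if$ is the $i$th block of the gradient. Time takes the values $0,1,2,\cdots$.

Processor $i$ performs one evaluation at a time and cannot be interrupted. An evaluation begun at time $t$ at a point $q$ ends at a time $\tau>t$, and then delivers

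$$\nabla_if(q)+\xi .$$

As in [1], delivered values are available to all processors at once. Other arithmetic takes no time. A *method* is any rule which, at each time, uses the deliveries so far and fresh independent random numbers to assign points to free processors. Its estimate at time $n$ is denoted by $\hat x_n$. It may use the constants in the conditions below.

At time $t$, the deliveries take place first, then the method makes its choices, and then the noises of the new evaluations are drawn. Let $\mathcal F_t$ and $\mathcal F_t^+$ describe the whole history just before and just after this last step.

(A1) There are positive integers $M_i$ with the following property. On the event that an evaluation of processor $i$ began at or before $t$ and ends at $\tau>t$,

$$E(\tau-t\mid\mathcal F_t^+)\le M_i .$$

(A2) The noise of an evaluation begun by processor $i$ at time $t$ satisfies

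$$E(\xi\mid\mathcal F_t)=0,\qquad E(|\xi|^2\mid\mathcal F_t)\le\sigma_i^2 .$$

(A3) The function $f$ is convex and differentiable, has a minimizer $x_*$, and for some $L_i>0$ and all $x,v$,

$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12\sum_iL_i|v^i|^2 .$$

Only gradients are observed, so we normalize $f(x_*)=0$. The error of a method is then $Ef(\hat x_n)$. We add one of the following two conditions.

(A4) $|x_*^i|\le R_i$ for each $i$, where $R_i>0$.

(A5) $f(x)-\frac12\sum_i\lambda_i|x^i|^2$ is convex, where $0<\lambda_i\le L_i/2$, and $f(0)\le F$.

**Remark.** Condition (A1) holds whenever the computation times of processor $i$ are bounded by $M_i$, however they depend on state and noise. It also holds for independent geometric times of mean $M_i$. More generally, it holds for independent times whose law is new better than used in expectation, with $M_i$ the mean rounded up. Neither (A1) nor (A2) requires independence between processors.

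Replacing $x^i$ by $\sqrt{L_i}\,x^i$ does not change (1.1) or (1.2). In this section and the next, we therefore take $L_i=1$.

The algorithm runs in stages, and we measure time from the beginning of the current stage. The letter $m$ always denotes a power of two, and $m_i$ is the least power of two with $m_i\ge8M_i$. Thus $m_i<16M_i$.

A stage has a length $N$, which is a power of two, a starting point $x_0$ and a center $c$. It also has deterministic weights $\omega_m\ge0$, for $m\le N$, with sum one. A deterministic set of processors is declared *active*. Each active processor has a deterministic gain $\eta_i>0$, and we require

$$m_i\le N,\qquad 864\,\eta_im_i\le N\omega_{m_i}.\tag{2.1}$$

These parameters will be chosen in Section 3. Put

$$A=N/16,\qquad I_{m,k}=\{(k-1)m+1,\cdots,km\},\qquad\beta_{m,k}=A/m+k-1 .$$

The processors produce vectors $z_1,\cdots,z_N$, as described below. From them we define

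$$x_t=\frac{z_t+\sum_m\omega_m\beta_{m,k}\,\bar x_{m,k-1}}{1+\sum_m\omega_m\beta_{m,k}},\qquad \bar x_{m,k}=\frac1m\sum_{t\in I_{m,k}}x_t,\qquad\bar x_{m,0}=x_0,\tag{2.2}$$

where $k=\lceil t/m\rceil$ in each term of the first formula. The output of the stage is

$$x^+=\sum_m\omega_m\bar x_{m,N/m}.$$

An inactive processor keeps $z_t^i=c^i$. An active processor, with $m=m_i$ and $\eta=\eta_i$, keeps a stack of requests and follows two rules.

(i) At time $km$, $k\ge1$, it draws $T_k$ uniformly from $I_{m,k}$. It puts request $k$, an evaluation at $x_{T_k}$, on top of the stack. Whenever it is free before time $N$ and the stack is not empty, it begins the top request. The result of request $k$ is

$$Y_k=\nabla_if(x_{T_k})+\xi_k .$$

(ii) Put $Y_0=0$, and regard this value as delivered. At time $(k-1)m$, for each $l\le k$, let $l'$ be the largest index not exceeding $l$ whose result has been delivered. The processor sets

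$$z_t^i=\zeta_k=c^i-\eta\sum_{l=1}^kY_{l'},\qquad t\in I_{m,k}.\tag{2.3}$$

At time $N$ the stacks are emptied. Evaluations in progress run on into the following stages, and their results are ignored. For the analysis, we put $\xi_k=0$ if request $k$ is never begun, so that every $Y_k$ is defined.

**Remark.** Equation (2.3) is a Robbins–Monro sum in which each missing observation is replaced by the nearest earlier one. The point $x_t$ is known at time $t-1$, and no processor ever waits for another. Since (2.2) acts on each block separately, processor $i$ controls the $i$th block of the state and needs to publish only the values $\zeta_k$.

## §3. $Ef(\hat x_n)=O(\Psi_n)$

We first study one stage. We assume that $x_0$ and $c$ are known at its beginning and are square integrable. By (A2) and (A3), all the iterates are then square integrable. Write

$$g_t=\nabla f(x_t),\qquad\bar g_{m,k}=\nabla f(\bar x_{m,k}),$$

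$$D_m^i=\frac1m\sum_{k=1}^{N/m}\sum_{t\in I_{m,k}}\big(|g_t^i-\bar g^i_{m,k-1}|^2+|g_t^i-\bar g^i_{m,k}|^2\big).$$

The quantity $D_m^i$ measures the oscillation of the $i$th block of the gradient on the scale $m$. The purpose of (2.2) is to make all these quantities appear with a negative sign.

**Lemma 1.** *Under* (A3), *for arbitrary* $z_1,\cdots,z_N$,

$$(A+N)f(x^+)\le Af(x_0)+\sum_{t=1}^N\Big(\langle g_t,z_t-x_*\rangle-\frac12|g_t|^2\Big)-\frac A2\sum_i\sum_m\omega_mD_m^i.\tag{3.1}$$

*Proof.* A convex function satisfying (A3) with $L_i=1$ obeys

$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac12|\nabla f(x)-\nabla f(y)|^2\tag{3.2}$$

for all $x,y$; see [6, Theorem 2.1.5].

Fix $m$ and $k$, and write $\beta=\beta_{m,k}$. For $t\in I_{m,k}$, apply (3.2) to the pairs $(x_t,\bar x_{m,k-1})$, $(x_t,x_*)$ and $(\bar x_{m,k},x_t)$, with weights $\beta$, $1$ and $\beta+1$. Add these inequalities and sum over $t\in I_{m,k}$. The values $f(x_t)$ cancel, and $\sum_t\langle\bar g_{m,k},\bar x_{m,k}-x_t\rangle=0$. Since $\beta\ge A/m$, we get

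$$\begin{aligned}&(A+km)f(\bar x_{m,k})-(A+(k-1)m)f(\bar x_{m,k-1})\\&\quad\le\sum_{t\in I_{m,k}}\Big(\langle g_t,\beta(x_t-\bar x_{m,k-1})+x_t-x_*\rangle-\frac12|g_t|^2\Big)\\&\qquad-\frac A{2m}\sum_{t\in I_{m,k}}\big(|g_t-\bar g_{m,k-1}|^2+|g_t-\bar g_{m,k}|^2\big).\end{aligned}$$

Sum over $k$, multiply by $\omega_m$, and sum over $m$. By (2.2), for each $t$,

$$\sum_m\omega_m\beta_{m,k}(x_t-\bar x_{m,k-1})+x_t=z_t .$$

Convexity gives $f(x^+)\le\sum_m\omega_mf(\bar x_{m,N/m})$, and (3.1) follows. ∎

The gradient may change most in exactly those blocks whose processors are behind. We therefore need a bound on the waiting time of a request which is valid whatever the backlog is.

**Lemma 2.** *Assume* (A1) *and* (A2). *Fix an active processor* $i$ *and write* $m=m_i$. *Let* $u,j\ge1$ *with* $(u+j)m<N$, *and let* $J$ *be the indicator that request* $u$ *has not been delivered by time* $(u+j)m$. *Then*

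$$E(XJ)\le2\cdot25^{-j}EX,\qquad E(|\xi_v|^2J)\le2\cdot25^{-j}\sigma_i^2$$

*for every nonnegative* $\mathcal F_{um}$*-measurable* $X$ *and every request* $v$ *of this processor.*

*Proof.* Write $M=M_i$. Let $y=\tau-t$ be a remaining time as in (A1), and take expectations conditionally on $\mathcal F_t^+$. Condition (A1) at time $t+s$ gives $E(y-s)^+\le MP(y>s)$ for integers $s\ge0$. As $y$ is an integer, the same holds for real $s\ge0$. Hence $Ey\le M$ and, for $p\ge1$,

$$Ey^{p+1}=p(p+1)\int_0^\infty s^{p-1}E(y-s)^+ds\le(p+1)M\,Ey^p .$$

Thus $Ey^p\le p!\,M^p$, and

$$E(e^{y/(2M)}\mid\mathcal F_t^+)\le2.\tag{3.3}$$

Let $y_0$ be the remaining time, at time $um$, of an evaluation begun earlier. Let $y_1,y_2,\cdots$ be the durations of the evaluations begun in $[um,N)$, in order. We put $y_a=0$ when there is no such evaluation. Define

$$\Pi_a=\exp\frac{y_0+\cdots+y_a}{2M}.$$

Suppose that $J=1$. Then the processor is busy throughout $[um,(u+j)m)$. By the stack rule, the evaluations begun in this interval are among the requests $u,\cdots,u+j-1$. Therefore $y_0+\cdots+y_j\ge jm\ge8jM$. This shows that

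$$J\le e^{-4j}\,\Pi_j .$$

The variable $\Pi_{a-1}$ is known when evaluation $a$ begins. Repeated use of (3.3) gives $E(X\Pi_j)\le2^{j+1}EX$. Since $2e^{-4}<1/25$, the first assertion follows.

For the second, let $X_a=|\xi_v|^2$ if request $v$ was begun before time $um$ or is among the evaluations $1,\cdots,a$. Otherwise let $X_a=\sigma_i^2$. Apply (3.3), and then (A2), at the beginning of evaluation $a$. This gives

$$E(X_a\Pi_a)\le2E(X_a\Pi_{a-1})\le2E(X_{a-1}\Pi_{a-1}).$$

Also $E(X_0\Pi_0)\le2\sigma_i^2$. If request $v$ begins after evaluation $j$, then $\Pi_j$ is known before $\xi_v$ is drawn. By (A2) again,

$$E(|\xi_v|^2\Pi_j)\le E(X_j\Pi_j)\le2^{j+1}\sigma_i^2 .$$

This proves the second assertion. ∎

We can now bound the error of one stage.

**Lemma 3.** *Under* (A1)–(A3) *and* (2.1),

$$Ef(x^+)\le\frac18Ef(x_0)+\sum_{i\ \rm active}\Big(\frac{m_i}{2\eta_iN}E|c^i-x_*^i|^2+108\,\eta_i\sigma_i^2\Big)+\frac12\sum_{i\ \rm inactive}E|c^i-x_*^i|^2.\tag{3.4}$$

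*Proof.* We bound the contribution of each block to (3.1). For an inactive block,

$$\langle g_t^i,c^i-x_*^i\rangle-\tfrac12|g_t^i|^2\le\tfrac12|c^i-x_*^i|^2 .$$

Let $i$ be active, with $m=m_i$ and $\eta=\eta_i$. Put

$$w_k=c^i-\eta\sum_{l=1}^kY_l,\qquad e_k=\sum_{l=1}^k(Y_l-Y_{l'}),$$

where $l'$ is the index used in forming $\zeta_k$. Then $\zeta_k=w_k+\eta e_k$, and

$$\langle Y_k,\zeta_k-x_*^i\rangle=\frac{|w_{k-1}-x_*^i|^2-|w_k-x_*^i|^2}{2\eta}-\frac\eta2|Y_k|^2+\eta\langle Y_k,e_k\rangle .$$

The last two terms together are at most $\eta|e_k|^2/2$.

The vector $\zeta_k$ and the points $x_t$, $t\in I_{m,k}$, are determined before $T_k$ and $\xi_k$ are drawn. By the uniform choice of $T_k$ and by (A2),

$$\begin{aligned}E\sum_{t=1}^N\langle g_t^i,z_t^i-x_*^i\rangle&=mE\sum_k\langle Y_k,\zeta_k-x_*^i\rangle\\&\le\frac m{2\eta}E|c^i-x_*^i|^2+\frac{\eta m}2\sum_kE|e_k|^2.\end{aligned}\tag{3.5}$$

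It remains to estimate $e_k$. Each difference $Y_l-Y_{l'}$ is the sum of the increments $Y_u-Y_{u-1}$ over $l'<u\le l$, and all these requests $u$ are undelivered. Therefore

$$|e_k|\le\sum_{u=1}^k(k-u+1)\,|Y_u-Y_{u-1}|\;\mathbf 1\{u\text{ is undelivered at time }(k-1)m\}.$$

Write $\|Z\|=(E|Z|^2)^{1/2}$. Put $G_0=0$, $G_u=g^i_{T_u}$ and

$$\delta_u=\|G_u-G_{u-1}\|+2\sigma_i .$$

Let $p_{-1}=p_0=1$ and $p_j=2\cdot25^{-j}$ for $j\ge1$. The difference $G_u-G_{u-1}$ is $\mathcal F_{um}$-measurable, so Lemma 2 gives

$$\|e_k\|\le\sum_{u=1}^k(k-u+1)\sqrt{p_{k-1-u}}\;\delta_u .$$

The coefficients of this convolution have sum at most

$$3+\sqrt2\sum_{j\ge1}(j+2)5^{-j}=3+\frac{13\sqrt2}{16}<\sqrt{18}.$$

By Young's convolution inequality, $\sum_k\|e_k\|^2\le18\sum_u\delta_u^2$. Next,

$$\delta_u^2\le3\big(\|G_u-\bar g^i_{m,u-1}\|^2+\|G_{u-1}-\bar g^i_{m,u-1}\|^2+4\sigma_i^2\big).$$

Both $\bar g_{m,u-1}$ and $\bar g_{m,u}$ are determined before $T_u$ is drawn. Averaging over $T_u$, we find

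$$\sum_u\delta_u^2\le3E\big(D_m^i+|\nabla_if(x_0)|^2\big)+12\sigma_i^2N/m .$$

The last term of (3.5) is thus at most

$$27\eta m\,E\big(D_m^i+|\nabla_if(x_0)|^2\big)+108\,\eta\sigma_i^2N .$$

By (2.1), $27\eta m\le A\omega_m/2$. Hence the term with $D_m^i$ is absorbed by the last term of (3.1). The terms with $\nabla_if(x_0)$ add up to at most $\frac A2E|\nabla f(x_0)|^2$, which is at most $AEf(x_0)$ by (3.2). Substitute these bounds in (3.1) and divide by $N$. Since $2A/N=1/8$, we obtain (3.4). ∎

Only the choice of parameters is left. Below, $C$, $C_1$ and $C_2$ are absolute constants. In particular, they do not depend on $r$ or on the dimensions.

**Theorem 1.** *If* (A1)–(A4) *hold, the stages can be chosen, independently of* $n$, *so that*

$$Ef(\hat x_n)\le C\Psi_n\qquad\text{for all }n\ge1.$$

*Proof.* For real $s>0$, put $S(s)=\sum_{i:M_i\ge s}R_i^2$. The first term of (1.1) is $\Gamma_n^2/n^2$, where $\Gamma_n=\int_0^n\sqrt{S(s)}\,ds$.

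In a stage of length $N$, take $c=0$ and

$$S_m=\sum_{i:\,m_i\ge m}R_i^2,\qquad Q=\sum_{m\le N}m\sqrt{S_m},\qquad\omega_m=\frac{m\sqrt{S_m}}Q .$$

Since $S_m\le S(m/16)$ and $S$ is nonincreasing,

$$Q\le32\sum_{m\le N}\int_{m/32}^{m/16}\sqrt{S(s)}\,ds\le32\,\Gamma_N .$$

Declare $i$ active if $m_i\le N$ and $\sigma_i\sqrt{m_i/N}\le R_i$. In that case put

$$\eta_i=\min\Big\{\frac{N\omega_{m_i}}{864\,m_i},\ \frac{R_i}{\sigma_i}\sqrt{\frac{m_i}{216N}}\Big\},$$

where the second entry is omitted if $\sigma_i=0$. Then (2.1) holds, and the contribution of $i$ to (3.4) is at most

$$\frac{432\,m_i^2R_i^2}{N^2\omega_{m_i}}+15\,\sigma_iR_i\sqrt{m_i/N}.$$

By the choice of the weights, the sum of $m_i^2R_i^2/\omega_{m_i}$ over the active processors is at most $Q^2$. The processors with $m_i>N$ satisfy $\sum R_i^2\le S_N\le Q^2/N^2$. Each remaining inactive processor has $R_i^2<\sigma_iR_i\sqrt{m_i/N}$. Consequently

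$$\begin{aligned}Ef(x^+)&\le\frac18Ef(x_0)+\frac{433\,Q^2}{N^2}+15\sum_i\min\big\{R_i^2,\ \sigma_iR_i\sqrt{m_i/N}\big\}\\&\le\frac18Ef(x_0)+C_1\Psi_N,\end{aligned}$$

with $C_1\ge1$.

Run stages of lengths $1,2,4,\cdots$. The first starts at $0$, and each later one starts at the preceding output. Note that $f(0)\le\Psi_1$. Also $n^2\Psi_n$ is nondecreasing, so $\Psi_N\le4\Psi_{2N}$. By induction, the output of the stage of length $N$ has error at most $2C_1\Psi_N$.

Let $\hat x_n$ be the output of the last stage completed by time $n$. Its length satisfies $n/4<N\le n$, and so $Ef(\hat x_n)\le32C_1\Psi_n$. ∎

**Theorem 2.** *If* (A1)–(A3) *and* (A5) *hold, then for each* $n\ge1$ *the stages can be chosen so that*

$$Ef(\hat x_n)\le C\Big(Fe^{-n/(C\Theta)}+\min\{F,\,V/n\}\Big).$$

*Proof.* With $L_i=1$ we have $\lambda_i=1/\kappa_i$. Put $K(s)=\max_{i:M_i\ge s}\kappa_i$ and $K_m=\max_{i:m_i\ge m}\kappa_i$, an empty maximum being zero. Take

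$$Q^2=\sum_mm^2K_m,\qquad\omega_m=m^2K_m/Q^2 .$$

Since $K_m\le K(m/16)$, integration over the intervals $[m/32,m/16]$ gives

$$Q^2\le683\int_0^\infty sK(s)\,ds\le683\,\Theta^2 .$$

Let $N_0$ be the least power of two with $N_0\ge84Q$. In a stage of length $N\ge N_0$, let all processors be active, and take $c=x_0$ and $\eta_i=8m_i\kappa_i/N$. Since $84^2>8\cdot864$ and $Q\ge\max_im_i$, condition (2.1) holds. By (A5),

$$\sum_i\lambda_i|x_0^i-x_*^i|^2\le2f(x_0).$$

Lemma 3 therefore gives

$$Ef(x^+)\le\tfrac14Ef(x_0)+C_2V/N.\tag{3.6}$$

If $n<4N_0$ or $V/n>F$, the estimate $\hat x_n=0$ suffices. Otherwise start from $0$ and run $p=\lfloor n/(2N_0)\rfloor$ stages of length $N_0$. Then run stages of lengths $2N_0,4N_0,\cdots$ as long as they end by time $n$.

By (3.6) and induction, the error after the $j$th stage is at most $4^{-j}F+2C_2V/N$, where $N$ is the length of that stage. The last stage has $N>n/8$, and $p\ge n/(4N_0)$. Its output satisfies

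$$Ef(\hat x_n)\le Fe^{-n/(4N_0)}+16\,C_2V/n .$$

As $N_0$ is at most an absolute multiple of $\Theta$, the theorem follows. ∎

## §4. Optimality

Throughout this section $n$ is fixed, and every evaluation of processor $i$ lasts exactly $M_i$. Thus (A1) holds. All blocks have dimension

$$d=2r(rn+1)(n+1)^2 .$$

We first construct difficult functions on sequence spaces. Let each $x^i=(x^i(1),x^i(2),\cdots)$ belong to $\ell^2$. Let $X_t^i$ be the set of such sequences which vanish for $s>t$, and put $X_t=X_t^1\times\cdots\times X_t^r$. Consider

$$\Phi(x)=\tfrac12\langle x-x_*,H(x-x_*)\rangle,\qquad{\rm diag}(\lambda_i)\le H\le{\rm diag}(L_i),$$

where $H$ is self-adjoint and $\lambda_i=0$ is allowed. We shall require

$$\nabla_i\Phi(X_t)\subset X^i_{t+M_i},\qquad t\ge0,\quad i\le r.\tag{4.1}$$

Under (4.1), a method which only takes linear combinations of delivered values is still in $X_n$ at time $n$. The next lemma removes this restriction on the method. It is a block version of the reduction of adaptive methods to Krylov methods by random rotations; see [19].

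**Lemma 4.** *Suppose that* (4.1) *holds. For every method there is a quadratic* $f$, *on blocks of dimension* $d$, *such that without noise*

$$Ef(\hat x_n)\ge\tfrac12\min_{X_n}\Phi .$$

*Its Hessian obeys the same bounds as* $H$, *it has a minimizer with block norms* $|x_*^i|$, *and* $\min f=0$, $f(0)=\Phi(0)$.

*Proof.* Choose a subspace $\mathcal X^i$ of dimension $n+1$ containing $X_n^i$ and $x_*^i$. Restrict $\Phi$ to $\mathcal X=\prod_i\mathcal X^i$, and let $H$ now denote the restricted Hessian. The bounds on $H$ are preserved, and so is (4.1) whenever $t+M_i\le n$.

Let $k=2r(rn+1)(n+1)$, and let $e$ be a unit vector of $R^k$. Identify block $i$ with $\mathcal X^i\otimes R^k$, the space of $(n+1)\times k$ matrices. Put

$$\hat\Phi(y)=\tfrac12\big\langle y-x_*\otimes e,\ (H\otimes I)(y-x_*\otimes e)\big\rangle,\qquad f(x)=\hat\Phi(Ux).$$

Here $U={\rm diag}(U^1,\cdots,U^r)$, and the $U^i$ are independent, uniformly distributed orthogonal maps of the blocks. Every such $f$ has the properties in the last sentence of the lemma.

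We generate $U$ only as it is needed. When an evaluation at $q$ begins, we apply each $U^j$ to $q^j$. When processor $i$ delivers it, we apply $(U^i)^{-1}$ to $\nabla_i\hat\Phi(Uq)$. At time $n$ we also apply $U$ to $\hat x_n$.

At any moment, $U^j$ is known on some subspace, whose image we call the known range. By invariance of the uniform distribution, $U^j$ is conditionally a uniform isometry between the two orthogonal complements. The image under $U^j$ of a new orthogonal direction can therefore be generated by taking a fresh standard Gaussian matrix, projecting it off the known range, and normalizing. New values of the inverse are generated similarly, from separate random variables.

There are at most $r(rn+1)$ forward applications. Draw that many Gaussian matrices in advance, and let $Z\subset R^k$ be the span of all their rows. Then $\dim Z\le k/2$, and the law of $Z$ is rotation invariant.

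We claim that at each time $t\le n$ the known range of $U^i$ is contained in

$$X_t^i\otimes e+\mathcal X^i\otimes Z.\tag{4.2}$$

A forward application preserves this inclusion, since the new Gaussian matrix belongs to $\mathcal X^i\otimes Z$. Hence a point $q$ chosen at time $t$ satisfies $Uq=x\otimes e+y$, with $x\in X_t$ and $y\in\mathcal X\otimes Z$. For this point,

$$\nabla\hat\Phi(Uq)=\nabla\Phi(x)\otimes e+(H\otimes I)y .$$

If processor $i$ evaluates at $q$, the $i$th block of this vector is added to the known range at time $t+M_i$. By (4.1), it belongs to the space (4.2) for that time. The claim follows by induction.

In particular, $U\hat x_n=x\otimes e+y$ with $x\in X_n$ and $y\in\mathcal X\otimes Z$. Let $P$ be the orthogonal projection onto $Z^\perp$. Since $I\otimes P$ commutes with $H\otimes I$ and annihilates $y$,

$$f(\hat x_n)\ge|Pe|^2\,\Phi(x)\ge|Pe|^2\min_{X_n}\Phi .$$

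Now $E|Pe|^2\ge1/2$. The asserted bound thus holds on average over $U$, and hence for some fixed $U$. ∎

We next couple the time scales. For a power of two $h$ and a sequence $v$, extended by zero to $s\le0$, define the Haar filter

$$(W_hv)(t)=\frac1{2h}\Big(\sum_{u=0}^{h-1}v(t+u)-\sum_{u=h}^{2h-1}v(t+u)\Big).$$

Its symbol is

$$\psi_h(z)=\tfrac12(1-z^h)\,a_h(z),\qquad a_h(z)=\frac1h\sum_{u=0}^{h-1}z^u .$$

**Lemma 5.** *Let* $h_i$ *be powers of two with* $2h_i-1\le M_i$. *Let* $\alpha_i$ *be numbers with* $\sum_{i:h_i=h}\alpha_i^2\le1$ *for each* $h$. *For any set* $\mathcal T$ *of integers, define*

$$(Bx)(t)=\sum_i\alpha_i(W_{h_i}x^i)(t),\qquad t\in\mathcal T .$$

*Then* $B^*B\le I$. *Moreover,* $H=B^*B+{\rm diag}(\lambda_i)$ *satisfies* (4.1), *provided that* $(Hx_*)^i\in X^i_{M_i}$ *for each* $i$.

*Proof.* We have $a_{2h}=\frac12(1+z^h)a_h$. On the unit circle, therefore,

$$|\psi_h|^2=|a_h|^2-|a_{2h}|^2 .$$

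Summing over $h=1,2,4,\cdots$ gives $\sum_h|\psi_h|^2\le1$. By Parseval's identity, for $y$ supported on $\mathcal T$,

$$|B^*y|^2\le\sum_h|W_h^*y|^2\le|y|^2 .$$

Hence $B^*B\le I$.

If $x\in X_t$, then $Bx$ vanishes beyond $t$. So $(B^*Bx)^i$ vanishes beyond $t+2h_i-1\le t+M_i$. Since $\nabla\Phi(x)=Hx-Hx_*$, (4.1) follows. ∎

**Lemma 6.** (a) *There is a* $\Phi$ *satisfying* (4.1), (A3) *and* (A4), *whose minimum over* $X_n$ *is at least* $1/512$ *times the first term of* (1.1).

(b) *There is a* $\Phi$ *satisfying* (4.1), (A3) *and* (A5), *whose minimum over* $X_n$ *is at least* $\frac12Fe^{-16n/\Theta}$.

*Proof.* (a) Scale the blocks so that $L_i=1$, and take $\lambda_i=0$. Let $h_i$ be the largest power of two with $2h_i-1\le\min(M_i,n)$. In Lemma 5, choose

$$P_h=\Big(\sum_{i:\,h_i=h}R_i^2\Big)^{1/2},\qquad\alpha_i=R_i/P_{h_i},\qquad\mathcal T=\{1-n,\cdots,n\}.$$

Put $x_*^i(s)=R_i/\sqrt{2n}$ for $1\le s\le2n$, and $x_*^i(s)=0$ for $s>2n$. Then $|x_*^i|=R_i$.

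Haar filters annihilate constants, so $(Bx_*)(t)=0$ for $1\le t\le n$. Hence $(B^*Bx_*)^i$ vanishes beyond $2h_i-1$, and (4.1) holds.

Let $x\in X_n$ and $v=x_*-x$. Telescoping gives

$$\sum_{t\in\mathcal T}(W_{h_i}v^i)(t)=-\frac1{2h_i}\sum_{t=n+1}^{n+h_i}\sum_{u=0}^{h_i-1}v^i(t+u)=-\frac{h_iR_i}{2\sqrt{2n}},$$

because only the coordinates $n+1,\cdots,2n$ occur in the middle expression. By the Cauchy–Schwarz inequality,

$$\Phi(x)=\frac12|Bv|^2\ge\frac1{4n}\Big(\sum_{t\in\mathcal T}(Bv)(t)\Big)^2=\frac1{32n^2}\Big(\sum_hhP_h\Big)^2 .$$

If $s\le\min(M_i,n)$, then $s<4h_i$. Therefore

$$\sum_{s=1}^n\Big(\sum_{i:\,M_i\ge s}R_i^2\Big)^{1/2}\le\sum_{s=1}^n\ \sum_{h:\,4h>s}P_h\le4\sum_hhP_h ,$$

which proves (a).

(b) This time scale the blocks so that $L_i-\lambda_i=1$. Then $1/\lambda_i=\kappa_i-1\ge\kappa_i/2$. Let $h_i$ be the largest power of two with $2h_i-1\le M_i$. For each value $h$ that occurs, select one processor with $h_i=h$ and with the largest $\kappa_i$. Call the selected set $\mathcal I$. Since $M_i<4h_i$,

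$$\Theta^2\le8\sum_{i\in\mathcal I}h_i^2\kappa_i\le16\sum_{i\in\mathcal I}h_i^2/\lambda_i.\tag{4.3}$$

In Lemma 5, take $\mathcal T=\{1,2,\cdots\}$, with $\alpha_i=1$ for $i\in\mathcal I$ and $\alpha_i=0$ otherwise. Then ${\rm diag}(\lambda_i)\le H\le{\rm diag}(L_i)$.

For $\rho=e^{-\theta}$, the Cauchy–Schwarz inequality gives $a_h(\rho)a_h(1/\rho)\ge1$. Hence

$$-\psi_h(\rho)\psi_h(1/\rho)=a_h(\rho)a_h(1/\rho)\sinh^2(h\theta/2)\ge h^2\theta^2/4 .$$

The left side is continuous and vanishes at $\theta=0$. By (4.3), there is a $\theta\in(0,8/\Theta]$ such that

$$-\sum_{i\in\mathcal I}\lambda_i^{-1}\psi_{h_i}(\rho)\,\psi_{h_i}(1/\rho)=1.\tag{4.4}$$

Define

$$x_*^i(s)=-\alpha_i\lambda_i^{-1}\psi_{h_i}(1/\rho)\,\rho^s,\qquad s\ge1 .$$

By (4.4), $(Bx_*)(t)=\rho^t$ for $t\ge1$. For $s\ge2h_i$ it follows that

$$(B^*Bx_*)^i(s)=\alpha_i\psi_{h_i}(1/\rho)\rho^s=-\lambda_ix_*^i(s).$$

Thus $(Hx_*)^i\in X^i_{M_i}$, and (4.1) holds.

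Since $|\psi_h(1/\rho)|=\rho^{1-2h}\psi_h(\rho)\ge\psi_h(\rho)$, equation (4.4) also gives

$$\sum_i\lambda_i|x_*^i|^2\ge\sum_{t\ge1}\rho^{2t}=|Bx_*|^2 .$$

Hence $\Phi(0)\le\sum_i\lambda_i|x_*^i|^2$. For $x\in X_n$, the coordinates beyond $n$ yield

$$\Phi(x)\ge\tfrac12\rho^{2n}\sum_i\lambda_i|x_*^i|^2\ge\tfrac12e^{-16n/\Theta}\,\Phi(0).$$

Multiplying $x_*$ by a constant so that $\Phi(0)=F$ completes the proof. ∎

The noise terms come from the usual testing argument, applied to each block.

**Lemma 7.** *Let* $\gamma_i,\varrho_i\ge0$ *satisfy* $\gamma_i^2\varrho_i^2\,n/M_i\le\sigma_i^2$, *and let* $e$ *be a unit vector. There is Gaussian noise satisfying* (A2) *such that, for every method, some choice of signs* $\epsilon_i$ *in*

$$f(x)=\tfrac12\sum_i\gamma_i|x^i-\epsilon_i\varrho_ie|^2$$

*gives* $Ef(\hat x_n)\ge\frac1{14}\sum_i\gamma_i\varrho_i^2$.

*Proof.* Take independent uniform signs. Let the noises of processor $i$ be independent $N(0,\sigma_i^2)$ multiples of $e$. Each of its evaluations is then equivalent to one observation from $N(\epsilon_i\gamma_i\varrho_i,\sigma_i^2)$, and at most $n/M_i$ of them are delivered by time $n$. The other processors carry no information about $\epsilon_i$.

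By the Neyman–Pearson lemma, every guess of $\epsilon_i$ is wrong with probability at least $P(N(0,1)>1)>1/7$. Use the sign of $\langle\hat x_n^i,e\rangle$ as the guess. When it is wrong, block $i$ contributes at least $\gamma_i\varrho_i^2/2$ to $f(\hat x_n)$. Sum over $i$ and fix the worst signs. ∎

Combining these lemmas, we arrive at the converse of Theorems 1 and 2.

**Theorem 3.** *Fix* $n\ge1$ *and the constants in the conditions. Let every block have dimension* $d=2r(rn+1)(n+1)^2$, *and let every evaluation of processor* $i$ *last exactly* $M_i$. *For every method, randomized or not, the following hold.*

(a) *There are a quadratic* $f$ *and noise satisfying* (A2)–(A4) *with*

$$Ef(\hat x_n)\ge\Psi_n/2048 .$$

(b) *There are a quadratic* $f$ *and noise satisfying* (A2), (A3) *and* (A5) *with*

$$Ef(\hat x_n)\ge\frac1{28}\Big(Fe^{-16n/\Theta}+\min\{F,\,V/n\}\Big).$$

*Proof.* Lemmas 4 and 6 give $1/1024$ times the first term of $\Psi_n$ in case (a), and $\frac14Fe^{-16n/\Theta}$ in case (b).

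For the second terms we use Lemma 7. In case (a), take

$$\varrho_i=R_i,\qquad\gamma_i=\min\big\{L_i,\ \sigma_i\sqrt{M_i/n}\,/R_i\big\}.$$

In case (b) we may assume $V>0$, and we take

$$\gamma_i=\lambda_i,\qquad\varrho_i^2=\min\{1,\,nF/V\}\,\frac{M_i\sigma_i^2}{n\lambda_i^2},$$

so that $f(0)\le F$. In each case Lemma 7 gives $1/14$ times the second term. The larger of two lower bounds is at least their average. ∎

The formulas also show what the coupling of the blocks costs. Suppose that there is no noise. If $f$ is a sum of functions of the separate blocks, Theorems 1 and 2 can be applied to each block alone. They give an error of order $\Psi_n^0$ and a time scale $\Theta^0$, where

$$\Psi_n^0=\sum_iL_iR_i^2\min\{1,M_i/n\}^2,\qquad\Theta^0=\max_iM_i\sqrt{\kappa_i}.$$

**Corollary.** *If all* $\sigma_i=0$, *then*

$$\Psi_n^0\le\Psi_n\le(1+\log\tilde M)\,\Psi_n^0,\qquad\tfrac12(\Theta^0)^2\le\Theta^2\le(1+\log\tilde M)\,(\Theta^0)^2 .$$

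*Both logarithms are attained, up to absolute constants. By Theorem* 3, *no method can remove them in blocks of large dimension.*

*Proof.* The lower bound on $\Psi_n$ is Minkowski's inequality. The upper bound is the Cauchy–Schwarz inequality with weights $1/s$, $s\le\tilde M$. The bounds on $\Theta$ follow from $\sum_{s\le M_i}s\ge M_i^2/2$, and from $s\kappa_i\le M_i^2\kappa_i/s$ for $s\le M_i$.

Now take $M_i=2^i$, $L_iR_i^2=4^{-i}$, $\kappa_i=2\cdot4^{r-i}$ and $n\ge2^r$. Each range $2^{i-1}<s\le2^i$ contributes an amount of order $1$ to the sum over $s$ in (1.1), and of order $4^r$ to $\Theta^2$. Thus $\Psi_n$ is of order $r^2/n^2$, while $\Psi_n^0=r/n^2$. Likewise $\Theta^2$ is of order $r4^r$, while $(\Theta^0)^2=2\cdot4^r$. ∎

**Remark.** Condition (A1) cannot be replaced by a bound on the mean computation time alone. Let $r=1$, and let an evaluation last $n+1$ with probability $1/n$, and $1$ otherwise. The mean is $2$. With probability $1/n$ nothing is delivered by time $n$. For one of the two functions $\frac12L_1(x\pm R_1)^2$, the error is therefore at least $L_1R_1^2/(2n)$, even without noise.

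Theorem 3 concerns the worst case under (A1), in blocks of large dimension. It does not exclude faster methods for a particular law of the computation times, or for blocks of small dimension.
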